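\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ts}{T^{\star}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\opt}{\mathrm{opt}}

\title{Dynamic Decision Timescales in Max-Pressure Signal Control:\\ Competitive Guarantees for Time-Varying and Oversaturated Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The decision interval of max-pressure (MP) signal control has recently been tied to the critical timescale $I/(1-\rho)$, where $I$ is the switching loss and $\rho<1$ is a stationary load. This timescale does not exist in a rush hour that reaches capacity. We define a critical timescale $\Ts$ for every bounded demand sequence over a horizon of $H$ slots, and use it to compare MP with the best signal plan that knows all future demand and has the same switching loss. The model is an initially empty, open point-queue network with fixed turning proportions, in which any movement may be held red. We give two asynchronous timing rules. One uses the offered flow and needs no network-dependent tuning. The other uses only local pressure and needs a sufficiently small gain. Under either rule, peak network accumulation is $O(\Ts)$. If every intersection carries persistent cross traffic, every plan has peak $\Omega(\Ts)$, so MP is within a constant factor of the clairvoyant optimum, with no capacity margin or stationarity assumption. Under the same condition, total delay is within a factor $O(\min\{\sqrt{\Ts/I},H/\Ts\})$ of the clairvoyant optimum, which is at most $O((H/I)^{1/3})$. A matching lower bound holds for every randomized online controller on a two-phase intersection. The cross-traffic condition cannot be dropped from the peak guarantee. Constants depend on the network, the arrival bound, and the controller and cross-traffic parameters, but not on $I$, $H$, or the demand sequence.
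\end{abstract}

\section{Introduction}

Max-pressure (MP) control lets each intersection choose its phase from nearby queues. In the absence of switching loss, it stabilizes every stationary demand in the interior of the capacity region \citep{tassiulas,varaiya}. Its many traffic variants are surveyed by \citet{alasif}. When a phase change costs $I$ slots of service, the controller must also decide how often to act, because frequent decisions consume capacity and infrequent ones rely on old information.

One line of research slows switching as queues grow. It includes batch policies \citep{armony}, variable frames \citep{celik}, biased MP \citep{hsiehb}, and switching curves \citep{wang22}. These policies are throughput-optimal, and heavy-traffic queue bounds are available for related single-hop systems \citep{hsieha,wang17}. \citet{tan} instead relates the decision interval to the load. That study identifies the critical timescale $T_c=I/(1-\rho)$, lets each intersection use a multiple of its own $T_c$, and proves stability for strictly admissible demand that stays stationary over long periods. Its experiments measure total queueing time and peak accumulation through daily demand peaks, and it lists oversaturated traffic as an open direction for the theory.

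A second line studies finite horizons and arbitrary inputs. Without switching loss, \citet{sharifnassab} bound the deviation of max-weight scheduling from its fluid trajectory, and \citet{liang} obtain minimax laws for queue peaks under a uniform capacity margin. Competitive analysis compares an online controller with a clairvoyant one on each input. It has been applied to single-hop scheduling with conflicts and free switching, including traffic signals \citep{irani,chrobak}. With setup times, a constant ratio is known for maximum flow time on a single machine \citep{divakaran}. For total flow time in reconfigurable networks, \citet{dinitz} prove a square-root lower bound and obtain constant ratios by giving the online scheduler extra speed. We know of no competitive guarantee for MP in a multi-hop network with switching loss.

This leaves a basic question: \emph{which timescale suits a demand that rises to capacity or beyond, and how close can MP then come to the best possible signal plan?} The usual drift argument cannot answer it. That argument charges an error to each slot in which an old decision is used, and pays for the errors out of a capacity margin. Here there may be no margin, and even a small excess in switching frequency over the benchmark accumulates throughout the horizon.

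We answer the question for open point-queue networks with bounded arrivals and fixed turning proportions, in which any movement may be held red. There are three contributions.
\begin{enumerate}
\item We give an explicit critical timescale $\Ts$ for every demand sequence. It tends to $T_c$ for steady subcritical demand and remains finite at and above capacity. Under persistent cross traffic (Definition~\ref{def:cross}), it equals the optimal clairvoyant peak accumulation up to network-dependent constant factors.
\item We introduce Dynamic-Timescale Max-Pressure (DT-MP), which keeps the MP phase rule and changes only its timing. Under persistent cross traffic, it is constant-competitive in peak accumulation (Theorem~\ref{thm:peak}) and $O(\min\{\sqrt{\Ts/I},H/\Ts\})$-competitive in total delay (Theorem~\ref{thm:delay}). It needs no forecast and no extra capacity.
\item We show that no online controller has a better order of delay guarantee, even on one two-phase intersection (Theorem~\ref{thm:lower}). On that intersection, the optimal competitive ratio under persistent cross traffic is $\Theta((H/I)^{1/3})$. A second example shows that the peak guarantee fails for all online controllers if the cross-traffic condition is removed.
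\end{enumerate}

Section~\ref{sec:model} states the model and the benchmark. Section~\ref{sec:theory} derives the critical timescale and the limits it places on all plans. Section~\ref{sec:control} presents DT-MP and its guarantees, Section~\ref{sec:tight} proves the lower bounds, and Section~\ref{sec:conclusion} concludes. Two technical proofs are in the appendices.

\section{Network Model and the Dynamic Timescale Problem}\label{sec:model}

This section describes the store-and-forward dynamics, the signal plans against which MP is compared, and the two performance measures.

\subsection{Traffic dynamics and signal plans}

The finite set $\mathcal M$ of movements is partitioned into sets $\mathcal M_n$, one for each intersection $n$. A phase of $n$ is identified with its service vector $\mu\ge0$, supported on $\mathcal M_n$. The set $\mathcal P_n$ of phases is finite, and every movement is served by some phase. We assume that setting any coordinate of a phase to zero gives another phase, as in \citet[Assumption~1]{sharifnassab}. Thus a movement may be held red, and $0\in\mathcal P_n$.

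Let $R_{ij}\ge0$ be the fraction of departures from movement $j$ that join movement $i$. The column sums of $R$ are at most one and its spectral radius is less than one. For slots $t=0,\dots,H-1$,
\begin{equation}\label{eq:dyn}
Q(t+1)=Q(t)+A(t)-(\Id-R)D(t),\qquad Q(0)=0.
\end{equation}
The \emph{demand} is an arbitrary real sequence with $0\le A_i(t)\le A_{\max}$.

The switching loss is an integer $I\ge1$, and $H\ge4I$ throughout. A \emph{plan} divides the time of each intersection into \emph{stages} and assigns a phase to each stage. Every stage after the first opens with an uninterruptible transition of $I$ slots, during which that intersection serves nothing. The last stage may be cut off by the horizon. In all other slots the intersection is \emph{productive}, and its part of the potential service $S(t)$ is the current phase. A plan may discharge any $0\le D(t)\le\min\{Q(t),S(t)\}$. Our controllers always discharge the maximum. We write $\Lambda_n(s,t)$ for the number of transition slots of $n$ in $[s,t)$.

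The movement pressures are $w(t)=(\Id-R)^{\top}Q(t)$. An MP decision at $n$ selects a phase that maximizes $w(t)\cdot\mu$ over $\mathcal P_n$, with ties broken arbitrarily.

For any sequence $f$, write $f(s,t)=\sum_{u=s}^{t-1}f(u)$. Let $G=(\Id-R)^{-1}\ge0$, and let $L=\|G\|_1$ be its largest column sum. This is the largest mean number of movements in a trip. The \emph{offered flow} is $\nu(t)=GA(t)$, and Eq.~\eqref{eq:dyn} gives
\begin{equation}\label{eq:balance}
GQ(t)=GQ(s)+\nu(s,t)-D(s,t).
\end{equation}
The polytope $\mathcal S_n=\operatorname{conv}\mathcal P_n$ is downward closed. It is therefore cut out of $\mathbb R_+^{\mathcal M_n}$ by finitely many \emph{capacity constraints} $\xi\cdot x\le1$, $\xi\in\Xi_n$, where each $\xi\ge0$ is supported on $\mathcal M_n$. The green time that $n$ needs for the flow offered during $[s,t)$ is
\[
\omega_n(s,t)=\max_{\xi\in\Xi_n}\xi\cdot\nu(s,t)
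=\min\{r\ge0:\ \nu(s,t)|_{\mathcal M_n}\in r\mathcal S_n\}.
\]

\subsection{The clairvoyant benchmark}

For a plan and a window $W=[t_0,t_1)$, define the peak accumulation and the total delay by
\[
P_W=\max_{t_0<t\le t_1}\|Q(t)\|_1,\qquad J_W=\sum_{t_0<t\le t_1}\|Q(t)\|_1 .
\]
We omit the subscript when $W=[0,H)$. For a given demand, $P^{\opt}$ and $J^{\opt}$ are the minima over all plans, taken separately. An optimal plan may use the whole future and coordinate all intersections. An \emph{online} controller knows only the demand up to the current slot.

The comparison uses one condition on demand, which says that a red light always keeps someone waiting.

\begin{definition}[Persistent cross traffic]\label{def:cross}
A demand has persistent cross traffic with parameters $a>0$ and $h\in\{1,\dots,H\}$ if
\[
\sum_{i\in\mathcal M_n:\,\mu_i=0}\nu_i(s,s+h)\ge a
\qquad\text{for all } n,\ \mu\in\mathcal P_n,\ 0\le s\le H-h .
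\]
\end{definition}

This condition places no upper limit on the load and does not require every movement to be used.

Throughout, $C$ and $c$ are positive constants that may change from line to line. They depend only on $R$, the phase sets, $A_{\max}$, the controller parameters, and, where Definition~\ref{def:cross} is assumed, $(a,h)$. They never depend on $I$, $H$, or the demand sequence. The norm $\|\cdot\|$ is Euclidean. We repeatedly use the bounds $\|Q(t+1)-Q(t)\|_1\le C$ and $\omega_n(s,t)\le C(t-s)$.

\section{Critical-Timescale Theory for Time-Varying Demand}\label{sec:theory}

This section extends the critical timescale from a load to a demand sequence. We then show that any plan with short queues certifies a service reserve in the demand, which yields lower bounds for all plans.

\subsection{The critical timescale of a demand sequence}

An intersection that switches every $T$ slots is productive for a fraction $1-I/T$ of the time. We ask that this suffice in every window, up to one frame of unfinished work.

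\begin{definition}[Critical timescale]
The critical timescale $\Ts$ is the least $T\ge I$ such that
\[
\omega_n(s,t)\le\Bigl(1-\frac IT\Bigr)(t-s)+T\qquad\text{for all } n\text{ and }0\le s\le t\le H .
\]
Equivalently, with the excess $E=\omega_n(s,t)-(t-s)$,
\begin{equation}\label{eq:Tstar}
\Ts=\max\Bigl\{I,\ \max_{n,\;s<t}\tfrac12\Bigl(E+\sqrt{E^2+4I(t-s)}\Bigr)\Bigr\}.
\end{equation}
\end{definition}

This is an arrival envelope in the sense of \citet{cruz}, in which one parameter fixes both the rate and the burst allowance. Table~\ref{tab:examples} evaluates it for demand of fixed composition and load $\rho(u)$, so that $\max_n\omega_n(s,t)=\rho(s,t)$. For a window of length $\ell$ with $E<0$, the root in Eq.~\eqref{eq:Tstar} has order $\min\{\sqrt{I\ell},I\ell/|E|\}$. The last two rows follow because the smallest $|E|$ has order $\ell^2/H$ and $\ell^3/H^2$, respectively.

\begin{table}[ht]
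\centering
\caption{Critical timescales of five load profiles.}\label{tab:examples}
\begin{tabular}{lll}
\toprule
Profile & $\rho(u)$ & $\Ts$\\
\midrule
Steady, subcritical & $\rho<1$ & increases to $I/(1-\rho)$ as $H\to\infty$\\
At capacity & $1$ & $\sqrt{IH}$\\
Oversaturated & $\rho>1$ & $\Theta\bigl((\rho-1)H+\sqrt{IH}\bigr)$\\
Ramp to capacity & $u/H$ & $\Theta(I^{2/3}H^{1/3})$\\
Smooth peak touching capacity & $1-(2u/H-1)^2$ & $\Theta(I^{3/5}H^{2/5})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Limits that apply to every signal plan}

The delay analysis needs a version of the envelope that is local in time.

\begin{definition}[Reserve]
Let $\sigma\ge I$. A sequence $\eps$ with $I/\sigma\le\eps(u)\le1$ is a \emph{$\sigma$-reserve} on a window $W$ if
\begin{equation}\label{eq:reserve}
\omega_n(s,t)\le t-s-\eps(s,t)+\sigma\qquad\text{for all $n$ and all }[s,t)\subseteq W .
\end{equation}
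\end{definition}

A $\sigma$-reserve remains one when $\sigma$ is increased. The constant $I/\Ts$ is a $\Ts$-reserve on $[0,H)$. Conversely, the existence of a $\sigma$-reserve on $[0,H)$ implies $\Ts\le\sigma$.

\begin{lemma}[Reserve certified by a plan]\label{lem:plan}
Assume persistent cross traffic. For every plan and every window $W\subseteq[0,H)$ with $|W|\ge\max\{4I,h\}$, there is a $CP_W$-reserve $\eps$ on $W$ such that
\[
\sum_{u\in W}\frac I{\eps(u)}\le CJ_W .
\]
\end{lemma}

\begin{proof}
Clip all stages to $W$. Let $\beta(u)$ be the maximum of $I$ and the lengths of the clipped stages, at all intersections, that contain $u$. Put $\eps=I/\beta$.

By Eq.~\eqref{eq:balance}, $\nu(s,t)\le D(s,t)+GQ(t)$. For $\xi\in\Xi_n$, we have $\xi\cdot D(u)\le1$ in a productive slot of $n$ and $\xi\cdot D(u)=0$ otherwise. Hence, for $[s,t)\subseteq W$,
\begin{equation}\label{eq:anyplan}
\omega_n(s,t)\le t-s-\Lambda_n(s,t)+CP_W .
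\end{equation}
If $N$ stages of $n$ meet $[s,t)$, then $\eps(s,t)\le IN$ and $\Lambda_n(s,t)\ge I(N-2)$. So $\eps$ is a $\sigma$-reserve with $\sigma=\max\{\max_u\beta(u),\,2I+CP_W\}$.

It remains to bound $\beta$. Any $h$ consecutive slots bring external demand at least $a/L$, and $Q(u+1)\ge A(u)$. Therefore $P_W\ge c$ and $J_W\ge c|W|$. Now take a clipped stage $[s,s+\ell)$. Applying Eq.~\eqref{eq:balance} to the movements that it leaves red gives $L\|Q(s+k)\|_1\ge a\lfloor k/h\rfloor$, so
\[
k\le h+C\|Q(s+k)\|_1,\qquad 1\le k\le\ell .
\]
Taking $k=\ell$ gives $\ell\le CP_W$. Summing over $k$ and over the stages of one intersection gives $\sum\ell^2\le CJ_W$.

Only the first and last clipped stages of an intersection can be shorter than $I$, so stages of length at least $I$ cover at least half of $W$. Consequently $I\le CP_W$ and $I|W|\le2\sum\ell^2\le CJ_W$. It follows that $\sigma\le CP_W$ and $\sum_{u\in W}\beta(u)\le I|W|+\sum_n\sum\ell^2\le CJ_W$.
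\end{proof}

A plan that keeps queues short must switch often. Since it still serves the demand, the time it spends switching is spare capacity for any controller that switches less often. This replaces the usual assumption of a capacity margin.

\begin{proposition}[Lower bounds for all plans]\label{prop:lower}
Every demand satisfies $\Ts\le CP^{\opt}+\sqrt{IH}$. Under persistent cross traffic,
\[
P^{\opt}\ge c\,\Ts,\qquad J^{\opt}\ge c\max\{(\Ts)^2,\ IH\}.
\]
\end{proposition}

\begin{proof}
Equation~\eqref{eq:anyplan} does not use cross traffic, and it gives $E\le CP^{\opt}$ in every window. The first claim follows from Eq.~\eqref{eq:Tstar}. Under cross traffic, Lemma~\ref{lem:plan} with $W=[0,H)$ gives $\Ts\le CP$ and $IH\le CJ$ for every plan. Queues start at zero and have bounded increments, so $J\ge cP^2\ge c(\Ts)^2$.
\end{proof}

\section{Dynamic-Timescale Max-Pressure Control}\label{sec:control}

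This section presents two timing rules and shows that each converts any reserve in the demand into a decrease of the queues. The peak and delay guarantees both follow from that property.

\subsection{Timing rules}

Intersection $n$ makes MP decisions at its own epochs $\tau_0=0$ and $\tau_{k+1}=\tau_k+T_k$, where we suppress the index $n$. If the phase changes, the frame $[\tau_k,\tau_{k+1})$ opens with a transition. Fix any $\kappa>1$.

\paragraph{Flow rule.} The intersection keeps an account $x_\xi$ for each $\xi\in\Xi_n$, starting from $x_{\xi,0}=\kappa I$, and sets
\begin{equation}\label{eq:flow}
\boxed{\;T_k=\Bigl\lceil\max_{\xi\in\Xi_n}x_{\xi,k}\Bigr\rceil,\qquad
x_{\xi,k+1}=\max\bigl\{\kappa I,\ x_{\xi,k}+\xi\cdot\nu(\tau_k,\tau_{k+1})+\kappa I-T_k\bigr\}.\;}
\end{equation}

\paragraph{Pressure rule.} For a gain $0<\gamma\le\gamma_0$, where $\gamma_0>0$ depends only on the network and $A_{\max}$ and is chosen in Appendix~\ref{app:recovery}, the intersection sets
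\begin{equation}\label{eq:pressure}
\boxed{\;T_k=\Bigl\lceil\kappa I+\gamma\max_{\mu\in\mathcal P_n}w(\tau_k)\cdot\mu\Bigr\rceil.\;}
\end{equation}

By \emph{DT-MP} we mean MP with one of these two rules used at all intersections. Neither rule knows $H$ or $\Ts$. The flow rule uses past offered flow, while the pressure rule uses no demand information. The latter is a local, linear version of the variable frames of \citet{celik}.

With a single capacity constraint, and apart from rounding, the flow rule reads
\[
T_{k+1}=\rho_kT_k+\kappa I,
\]
where $\rho_k$ is the mean load in frame $k$. This is the familiar recursion for batch lengths \citep{armony}. Its fixed point under a steady load $\rho<1$ is the interval $\kappa I/(1-\rho)$ of \citet{tan}. The flow rule thus takes one step toward that interval in each frame, and the step still makes sense when $\rho_k\ge1$.

The current load alone cannot determine a competitive interval. Take two conflicting unit-rate movements, each with demand $1/2$ per slot. Any finite function of the load, capped or not, returns a constant interval $T>I$. At the start of a stage the served queue exceeds the other by at most $T$, and this difference falls by at least $1/2$ in each productive slot after slot $0$. Stages therefore last at most $4T$ slots, and the lost time gives $P\ge I(H/(4T)-2)$. This is linear in $H$, whereas $\Ts=\sqrt{IH}$.

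\subsection{Recovery under old decisions}

To avoid a per-slot error from old decisions, we measure queues in a norm whose supporting directions treat near-ties between phases as exact ties. The construction is modeled on the convex sets used by \citet{dupuis} for the Skorokhod problem. The insensitivity that it expresses is related to the bounds of \citet{sharifnassab}.

\begin{lemma}[A norm adapted to ties]\label{lem:norm}
Let $\mathcal G$ be a nonempty finite set of unit vectors in $\mathbb R^d$. There are a compact set $\mathcal U\subset\{v:\|v\|\le2\}$ and $\delta\in(0,1/2]$ such that $V(x)=\max_{v\in\mathcal U}v\cdot x$ satisfies $\|x\|\le V(x)\le2\|x\|$ and, for $x\ne0$, $v\in\mathcal U$ and $g\in\mathcal G$,
\[
v\cdot x\ge(1-\delta)V(x)\ \text{ and }\ g\cdot v>0\quad\Longrightarrow\quad g\cdot x\ge\delta V(x).
\]
\end{lemma}

The proof is in Appendix~\ref{app:norm}. We apply the lemma to the normalizations of all vectors $(\Id-R)(\mu-\mu')$, where $\mu\ne\mu'$ are phases of the same intersection. Write $V_u=V(Q(u))$.

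\begin{lemma}[Exact service from an old decision]\label{lem:exact}
There is $\eta>0$, depending only on the network and $A_{\max}$, with the following property. Suppose that $V_u\ge1/\eta$, that $v\in\mathcal U$ satisfies $v\cdot Q(u)\ge(1-\delta)V_u$, and that every MP decision in force in slot $u$ is at most $\eta V_u$ slots old. Put $y=(\Id-R)^{\top}v$ and $m_n=\max_{\mu\in\mathcal P_n}y\cdot\mu\ge0$. Then:
\begin{enumerate}
\item[(a)] $\sum_{i\in\mathcal M_n}y_iD_i(u)=m_n$ at every productive intersection $n$;
\item[(b)] if $m_n>0$, the decision in force at $n$ was taken at a maximum pressure of at least $\eta V_u$;
\item[(c)] $c\le\sum_nm_n\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the phase $\mu^\circ$ in force at $n$ have been selected at time $u'$. For small $\eta$, bounded increments give $\|Q(u)-Q(u')\|\le\delta V_u/2$. Lemma~\ref{lem:norm} then shows, for $\mu,\mu'\in\mathcal P_n$, that
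\begin{equation}\label{eq:sign}
y\cdot(\mu-\mu')>0\quad\Longrightarrow\quad w(t)\cdot(\mu-\mu')\ge cV_u\quad\text{for }t\in\{u',u\},
\end{equation}
with $c$ independent of $\eta$. Taking $\mu'=0$ proves (b) once $\eta\le c$. Taking $\mu'=\mu^\circ$ shows that $y\cdot\mu^\circ=m_n$, because $\mu^\circ$ maximizes pressure at $u'$.

Suppose $\mu^\circ_i>0$. Then $y_i\ge0$, since otherwise holding $i$ red would increase $y\cdot\mu^\circ$. If $y_i>0$, apply Eq.~\eqref{eq:sign} to $\mu'=0$ and the phase that retains only coordinate $i$ of $\mu^\circ$. This gives $Q_i(u)\ge w_i(u)\ge cV_u\ge\mu_i^\circ$ for small $\eta$, so $D_i(u)=\mu_i^\circ$. This proves (a).

The upper bound in (c) follows from $\|v\|\le2$. For the lower bound, $y\cdot GQ(u)=v\cdot Q(u)\ge\|Q(u)\|/2$ and $GQ(u)\ge0$. Hence some $y_i\ge c$, and there is a phase that serves only $i$.
\end{proof}

\begin{lemma}[Pathwise decrease]\label{lem:barrier}
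Let $W=[t_0,t_1)$, $\sigma\ge1$ and $0\le\eps(u)\le1$. Suppose that an MP controller satisfies the following conditions:
\begin{enumerate}
\item[(i)] every decision in force in a slot $u\in W$ is at most $\sigma+\eta V_u/2$ slots old;
\item[(ii)] $\omega_n(s,t)+\Lambda_n(s,t)\le t-s-\eps(s,t)+\sigma$ for every $n$ and every $[s,t)\subseteq W$ on which all decisions in force at $n$ were taken at a maximum pressure of at least $\sigma$.
\end{enumerate}
Then $V_t\le C\sigma+[V_{t_0}-c\,\eps(t_0,t)]^+$ for $t_0\le t\le t_1$.
\end{lemma}

\begin{proof}
Let $c$ be the constant in Lemma~\ref{lem:exact}(c). For a large constant $K$, put $b(u)=K\sigma+[V_{t_0}-c\,\eps(t_0,u)]^+$. Suppose that $t$ is the first time in $[t_0,t_1]$ with $V_t>b(t)$. Choose $v\in\mathcal U$ with $v\cdot Q(t)=V_t$, and set $\varphi(u)=b(u)-v\cdot Q(u)$. Then $\varphi(t_0)\ge K\sigma$, $\varphi(t)<0$, and $\varphi$ changes by at most $C$ per slot.

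Let $s\ge t_0$ be least such that $\varphi\le\delta K\sigma$ throughout $[s,t]$. Then $s>t_0$ and $\varphi(s)\ge\delta K\sigma-C$, so $s<t$ for large $K$. For $s\le u<t$,
\[
v\cdot Q(u)\ge b(u)-\delta K\sigma\ge(1-\delta)b(u)\ge(1-\delta)V_u,
\qquad V_u\ge K\sigma/2 .
\]
If $K\ge4/\eta$, then $\eta V_u\ge2\sigma$. By (i), Lemma~\ref{lem:exact} applies in all these slots with the same $v$. By its part (b), condition (ii) applies on $[s,t)$ at every $n$ with $m_n>0$.

The definition of $\omega_n$ gives $\sum_{i\in\mathcal M_n}y_i\nu_i(s,t)\le m_n\omega_n(s,t)$. Therefore
\begin{align*}
v\cdot\bigl(Q(t)-Q(s)\bigr)&=y\cdot\bigl(\nu(s,t)-D(s,t)\bigr)\\
&\le\sum_nm_n\bigl[\omega_n(s,t)+\Lambda_n(s,t)-(t-s)\bigr]\le C\sigma-c\,\eps(s,t).
\end{align*}
Since $b(t)-b(s)\ge-c\,\eps(s,t)$, we obtain $\varphi(t)\ge\delta K\sigma-C-C\sigma$. The constants $C$ do not depend on $K$, so this is positive for large $K$, a contradiction.
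\end{proof}

Let $T_n(t)$ be the length of the frame of $n$ that contains $t$. Define the size of the controlled state by
\[
Y(t)=\begin{cases}\|Q(t)\|_1+\max_nT_n(t)&\text{under the flow rule},\\ \|Q(t)\|_1&\text{under the pressure rule}.\end{cases}
\]
In both cases $Y(0)\le CI$.

\begin{proposition}[Recovery property]\label{prop:recovery}
There is a constant $C_0$ such that the following holds under DT-MP. If $\eps$ is a $\sigma$-reserve on $[t_0,t_1)$ and $t_0\le t\le t_1$, then
\begin{enumerate}
\item[(a)] $Y(t)\le C_0\bigl(Y(t_0)+\sigma\bigr)$;
\item[(b)] $Y(t)\le C_0\sigma$ whenever $\eps(t_0,t)\ge C_0Y(t_0)$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:recovery} proves this by checking Lemma~\ref{lem:barrier} for each rule. The controller is never told $\sigma$ or $\eps$, so the conclusion holds for all reserves on all windows at once.

\subsection{Peak accumulation}

Applying the recovery property to the whole horizon gives the first guarantee.

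\begin{theorem}[Constant-competitive peak accumulation]\label{thm:peak}
For every demand, DT-MP satisfies $P^{\MP}\le C\Ts$, and hence $P^{\MP}\le C\bigl(P^{\opt}+\sqrt{IH}\bigr)$. Under persistent cross traffic,
\[
c\,\Ts\le P^{\opt}\le P^{\MP}\le C\,\Ts .
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:recovery}(a) on $[0,H)$ with $\sigma=\Ts$ and $\eps=I/\Ts$. Since $Y(0)\le CI\le C\Ts$,
\begin{equation}\label{eq:Ypeak}
Y(t)\le C\Ts,\qquad 0\le t\le H .
\end{equation}
The remaining inequalities follow from Proposition~\ref{prop:lower}.
\end{proof}

Under persistent cross traffic, perfect forecasts and central coordination can therefore reduce the peak by at most a constant factor. Each entry of Table~\ref{tab:examples} then gives the order of the optimal peak, and DT-MP attains all of them with the same parameters.

\subsection{Total delay}

A bound on the peak does not say how long the queues stay near it. For total delay we apply the recovery property on a sequence of shrinking windows, with reserves supplied by the optimal plan.

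\begin{theorem}[Competitive total delay]\label{thm:delay}
Under persistent cross traffic, DT-MP satisfies
\[
J^{\MP}\le C\min\Bigl\{\sqrt{\Ts/I},\ H/\Ts\Bigr\}J^{\opt}\le C\,(H/I)^{1/3}J^{\opt}.
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:peak} and Proposition~\ref{prop:lower} give $J^{\MP}\le CH\Ts\le C(H/\Ts)J^{\opt}$. The final inequality of the theorem follows from $\min\{p,q\}\le p^{2/3}q^{1/3}$. We prove the bound with $\sqrt{\Ts/I}$ in three steps. Below, $P_W$ and $J_W$ refer to a plan attaining $J^{\opt}$, and $Y$ refers to DT-MP.

Put $\sigma_j=4^jI$ and $H_j=K8^jI$, where $K\ge\max\{4,h\}$ is an even integer to be chosen. Let $m\ge0$ be least with $\sigma_m\ge\Ts$, so that $2^m\le2\sqrt{\Ts/I}$. Fix $t$ with $H_0\le t\le H$, and let $W_j(t)=[(t-H_j)^+,t)$. Call $j$ \emph{cheap} at $t$ if $J_{W_j(t)}\le\sigma_j^2$.

First, a cheap window has a large reserve. The total queue of the optimal plan exceeds $\sigma_j$ at fewer than $\sigma_j$ of the times counted in $J_{W_j(t)}$. The window either has length at least $\sigma_j$ or starts from the empty state. So each of these times is within $\sigma_j$ slots of a time with total queue at most $\sigma_j$, and $P_{W_j(t)}\le C\sigma_j$. Lemma~\ref{lem:plan} gives a $C_1\sigma_j$-reserve $\eps$ on $W_j(t)$ with $\sum_uI/\eps(u)\le C_1\sigma_j^2$, where $C_1$ is independent of $K$. By the Cauchy--Schwarz inequality, every subinterval $[s,u)$ of length at least $H_j/2$ satisfies
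\begin{equation}\label{eq:cs}
\eps(s,u)\ge\frac{I(H_j/2)^2}{C_1\sigma_j^2}=\frac{K^2\sigma_j}{4C_1}.
\end{equation}

Second, we show that there is a constant $C_2$, independent of $K$, such that for large $K$ and $0\le j\le m$,
\begin{equation}\label{eq:claim}
j,\dots,m-1\text{ all cheap at }t\quad\Longrightarrow\quad Y(u)\le C_2\sigma_j\ \text{ for }(t-H_j/2)^+\le u\le t .
\end{equation}
Choose $C_2$ at least as large as the constant in Eq.~\eqref{eq:Ypeak}, and large enough that $C_0(Y(0)+C_1\sigma_j)\le C_2\sigma_j$ for all $j$. Then choose $K$ with $K^2\ge16C_0C_1C_2$. The case $j=m$ is Eq.~\eqref{eq:Ypeak}. For the step from $j+1$ to $j$, let $t_0=(t-H_j)^+$. If $t_0=0$, Proposition~\ref{prop:recovery}(a) gives the claim. Otherwise, $t_0$ lies in the range of Eq.~\eqref{eq:claim} for $j+1$, so $Y(t_0)\le4C_2\sigma_j$. For $t-H_j/2\le u\le t$, Eq.~\eqref{eq:cs} gives $\eps(t_0,u)\ge C_0Y(t_0)$. Proposition~\ref{prop:recovery}(b) now yields $Y(u)\le C_0C_1\sigma_j\le C_2\sigma_j$.

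Third, we sum over time. Apply Eq.~\eqref{eq:claim} with the least admissible $j$. Either $j=0$ or $j-1$ is not cheap at $t$, so
\[
Y(t)\le C_2I+4C_2\sum_{j<m}\frac{J_{W_j(t)}}{\sigma_j}.
\]
For each $j$, a slot belongs to at most $H_j$ of the windows $W_j(t)$. For $t<H_0$, bounded arrivals give $\|Q(t)\|_1\le CI$. Hence
\[
J^{\MP}\le CIH+C\sum_{j<m}\frac{H_j}{\sigma_j}J^{\opt}\le CIH+C2^mJ^{\opt}.
\]
Proposition~\ref{prop:lower} gives $IH\le CJ^{\opt}$, which completes the proof.
\end{proof}

\subsection{Storage requirements in large networks}

The constants above depend on the whole network. For the storage needed to hold all queues, a variant removes the dependence on network size. Let each intersection keep a ledger
\[
Z_i(t+1)=[Z_i(t)-S_i(t)]^++\nu_i(t),\qquad Z(0)=0 .
\]
It uses the flow rule and selects a phase maximizing $Z\cdot\mu$ in place of $w\cdot\mu$. A bar denotes the coordinatewise maximum over $0\le t\le H$, so $\|\bar Q\|_1$ is the total storage required.

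\begin{proposition}[Storage guarantee independent of network size]\label{prop:storage}
Under persistent cross traffic, the queues $Q$ of this variant and the queues $Q'$ of any plan satisfy
\[
\|\bar Q\|_1\le C_{\mathrm{loc}}L^2\|\bar Q'\|_1 .
\]
Here $C_{\mathrm{loc}}$ is the maximum over $n$ of a constant depending only on $\mathcal P_n$, $\kappa$, $(a,h)$, and a bound on the per-slot offered flow at $n$.
\end{proposition}

\begin{proof}
The ledger of $n$ is an isolated intersection under DT-MP with demand $\nu|_{\mathcal M_n}$. By Eq.~\eqref{eq:balance} and $GQ'\ge Q'$, the restriction of $GQ'$ to $\mathcal M_n$ is the queue of a plan for the same isolated intersection. Applying Theorem~\ref{thm:peak} at each $n$ and summing gives $\|\bar Z\|_1\le C_{\mathrm{loc}}\|G\bar Q'\|_1\le C_{\mathrm{loc}}L\|\bar Q'\|_1$.

We finish with a reflection comparison in the manner of \citet{harrison}. Let $X=GQ$, so that $X=Q+RX$. In slot $t$, the difference $X_i-Z_i$ changes by $\min\{Z_i,S_i\}-\min\{Q_i,S_i\}$. It can increase only if $Q_i(t)<S_i(t)$, and then its new value is at most $X_i(t)-Q_i(t)\le(R\bar X)_i$. Thus $\bar X\le\bar Z+R\bar X$, which gives $\bar Q\le\bar X\le G\bar Z$.
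\end{proof}

\section{Tightness of the Guarantees}\label{sec:tight}

This section gives two lower bounds for all online controllers, including randomized and learning-based ones. Both use a single intersection with four unit-rate movements, $R=0$ and $A_{\max}=1$. Phases are written as sets of green movements, and all constants are absolute.

\subsection{The delay ratio cannot be improved}

The demand below creates a backlog and then nearly saturates a constraint chosen at random. \citet{dinitz} use this device without switching loss. With switching loss, full saturation also hurts the clairvoyant plan, so the tail must leave some slack.

\begin{theorem}[Delay lower bound for every online controller]\label{thm:lower}
Let the maximal phases be $\{1,2\}$ and $\{3,4\}$. Let $r\ge4$ be an integer, $B=4r^2I$, and $H\ge5B$. For every randomized online controller there is a demand with persistent cross traffic, with $(a,h)=(3/8,1)$, such that $B\le\Ts\le CB$ and
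\[
\mathbb E[J]\ge c\min\Bigl\{\sqrt{\Ts/I},\ H/\Ts\Bigr\}J^{\opt}.
\]
In particular, for $H\ge8000I$, the optimal competitive ratio for total delay over demands with these cross-traffic parameters is $\Theta((H/I)^{1/3})$.
\end{theorem}

\begin{proof}
Put $q=\min\{r,\lfloor H/B\rfloor-1\}\ge4$. The demand consists of rounds of length $(q+1)B$, cut off at $H$. Let $N\ge1$ be the number of complete rounds. Each round starts with a \emph{burst} of $B$ slots with $A=(1,0,1,0)$. An independent fair coin then selects the pair $(2,3)$ or $(1,4)$. For the next $qB$ slots, the \emph{tail}, each selected movement receives $(1-1/r)/2$ per slot and the others receive nothing. The cross-traffic condition holds in every slot.

Consider the online controller. Movements $1$ and $3$ conflict, so $Q_1+Q_3\ge B$ after each burst. The coin is independent of this state, so the selected pair has expected total queue at least $B/2$. The two selected movements also conflict, so their total queue falls by at most $1/r$ per tail slot. Its expectation is therefore at least $B/4$ during the first $qB/4$ tail slots. This gives
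\begin{equation}\label{eq:online}
\mathbb E[J]\ge NqB^2/16 .
\end{equation}

Now construct a clairvoyant plan, discharging the maximum. Suppose that a round selects $(2,3)$; the other case is symmetric. The plan holds $\{3,4\}$ during the burst. In the tail it alternates the two maximal phases in stages of $2rI$ slots, making $qr$ cycles. Call $A_i-S_i$ the net input of movement $i$.

During the burst, the net input is $B$ for movement $1$, at most $I$ for movement $3$, and nonpositive for the others. In each cycle, every movement has at least $2rI-I$ green slots. Movements $2$ and $3$ each receive $2rI-2I$, so their net input per cycle is at most $-I$. Movement $1$ gets at least $B$ green slots in the first $4r$ cycles, which last $4B$ slots.

Thus every movement has nonpositive net input over a complete round. Its net input over any interval is at most $CB$, and is at most $CrI$ if the interval ends at least $5B$ slots into a round. Lindley's recursion gives
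\[
Q_i(t)\le1+\max_{s\le t}\bigl[A_i(s,t)-S_i(s,t)\bigr].
\]
Each round, including a final incomplete one, therefore costs at most $CB^2+CrI\cdot qB\le CB^2$. Hence $J^{\opt}\le CNB^2$ and $P^{\opt}\le CB$ for every coin sequence.

Proposition~\ref{prop:lower} gives $\Ts\le CB$. A burst has excess $E=B$, so $\Ts\ge B$. By Eq.~\eqref{eq:online}, some fixed coin sequence has $\mathbb E[J]\ge cqJ^{\opt}$. Since $q\ge\frac12\min\{r,H/B\}$, the first claim follows.

For the last claim take $r=\lfloor(H/I)^{1/3}\rfloor\ge20$. Then $H/B\ge r/4\ge5$, so the ratio is at least $cr$. Theorem~\ref{thm:delay} supplies the matching upper bound.
\end{proof}

\subsection{The cross-traffic condition cannot be removed}

Without cross traffic, a clairvoyant plan may switch rarely and still have short queues. Each wrong guess then costs an online controller time that it cannot recover. A related accumulation of extra setups appears in \citet{macker}.

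\begin{proposition}[Necessity of the additive term]\label{prop:necessity}
Let the maximal phases be $\{1\}$, $\{2,3\}$ and $\{2,4\}$. If $H/I$ is sufficiently large, then for every randomized online controller there is a demand with $P^{\opt}\le2$ and $\mathbb E[P]\ge c\sqrt{IH}$.
\end{proposition}

\begin{proof}
Let $B=\lceil\sqrt{IH}\rceil$. A round has three blocks of $B$ slots with unit arrivals. The first feeds movement $1$, and the second feeds movement $2$. The third feeds movement $2$ and a movement $j\in\{3,4\}$ chosen by an independent fair coin. The first and third blocks are each followed by $I$ empty slots. Use $N=\lfloor H/(3B+2I)\rfloor\ge c\sqrt{H/I}$ rounds, with no demand afterward. A clairvoyant plan alternates $\{1\}$ and $\{2,j\}$ and serves every arrival in the next slot, so $P^{\opt}\le2$.

Call a round a \emph{miss} if the first online phase to give movement $2$ green in the second block does not contain $j$. If there is no such phase, use $\{2,3\}$ in this definition. The number $M$ of misses satisfies $\mathbb E[M]\ge N/2$ and $M\le N$. Hence $\Pr(M\ge N/4)\ge1/3$.

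If $P<B$, then movements $1$, $2$ and $j$ receive green in the first, second and third block of each round, respectively. This requires at least $2N-1+M$ completed transitions. Movements $1$ and $2$ conflict, so after $N$ rounds
\[
Q_1+Q_2\ge3BN-\bigl[(3B+2I)N-I(2N-1+M)\bigr]=I(M-1).
\]
Thus $P\ge\min\{B,I(M-1)\}$. Taking expectations and fixing a worst coin sequence proves the claim.
\end{proof}

\subsection{Discussion and limitations}

The two measures used by \citet{tan} behave differently under persistent cross traffic. Foresight improves peak accumulation by at most a constant factor, but it can improve total delay by a factor of order $(H/I)^{1/3}$. In the latter case it reveals which queue to leave unserved before a long period of nearly saturated flow.

The results determine orders of growth, and we have not tested the rules in simulation. The network constants and the gain threshold $\gamma_0$ come from a compactness argument and may be unfavorable in large networks. The flow rule avoids $\gamma_0$, but it needs the offered flow, which is computed from entry counts and turning proportions and differs from local detector counts. The variant in Proposition~\ref{prop:storage} relies entirely on this flow and uses no feedback from actual queues.

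We have assumed a common switching loss that stops the whole intersection, and we have not modeled travel times or spillback. Proposition~\ref{prop:storage} bounds the storage needed to avoid spillback, but does not describe a network in which it occurs. Finally, the lower bounds concern particular intersections, and other layouts may admit better ratios.

\section{Conclusions}\label{sec:conclusion}

The critical timescale $I/(1-\rho)$ is the steady subcritical limit of a timescale $\Ts$ defined for every bounded demand. In the point-queue model studied here, and under persistent cross traffic, $\Ts$ determines the smallest achievable peak accumulation up to constant factors. MP reaches this order without forecasts when its decision interval follows either of two simple rules. The same controller is within $O((H/I)^{1/3})$ of the clairvoyant total delay, and no online controller can guarantee a better order in general. Explicit network constants and guarantees under spillback remain open.

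\appendix

\section{Construction of the adapted norm}\label{app:norm}

This appendix proves Lemma~\ref{lem:norm}. A \emph{flat} is an intersection of hyperplanes $g^\perp$ with $g\in\mathcal G$, including the empty intersection $\mathbb R^d$. Let $\Pi_F$ be the orthogonal projection onto a flat $F$. Let $\theta\in(0,1]$ be the least nonzero value of $\|\Pi_Fg\|$ over all flats and all $g\in\mathcal G$. For $0\le k\le d$, put
\[
e_k=(\theta^2/4)^{d-k},\qquad \lambda_k=\sqrt{1+e_k}.
\]
Let $\mathcal U$ be the union, over nonzero flats $F$, of the spheres $\{v\in F:\|v\|=\lambda_{\operatorname{codim}F}\}$. Then
\[
V(x)=\max_F\lambda_{\operatorname{codim}F}\|\Pi_Fx\|,\qquad\text{so}\qquad\|x\|\le V(x)\le2\|x\|.
\]

Consider first an exact maximizer. Let $x\ne0$, and let $v$ lie on the sphere of a flat $F$ of codimension $k$, with $v\cdot x=V(x)$. We claim that
\begin{equation}\label{eq:exactsign}
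(g\cdot v)(g\cdot x)>0\qquad\text{for every $g\in\mathcal G$ with }\Pi_Fg\ne0 .
\end{equation}
Put $z=\Pi_Fx$. Then $v$ is a positive multiple of $z$, and $\lambda_k\|z\|=V(x)\ge\|x\|$. Hence $\|x-z\|^2\le e_k\|z\|^2$. The flat $F'=F\cap g^\perp$ has codimension $k+1$, so maximality gives $\lambda_{k+1}\|\Pi_{F'}z\|\le\lambda_k\|z\|$. Since $F'$ is the orthogonal complement of $\Pi_Fg$ in $F$,
\[
(g\cdot z)^2=\|\Pi_Fg\|^2\bigl(\|z\|^2-\|\Pi_{F'}z\|^2\bigr)
\ge\theta^2\,\frac{e_{k+1}-e_k}{1+e_{k+1}}\,\|z\|^2
\ge\frac38\theta^2e_{k+1}\|z\|^2=\frac32e_k\|z\|^2 .
\]
Thus $|g\cdot z|>\|x-z\|\ge|g\cdot(x-z)|$, which proves Eq.~\eqref{eq:exactsign}.

Now suppose that the lemma fails for $\delta=1/j$ for every $j\ge2$. Take witnesses $(x_j,v_j,g_j)$ with $\|x_j\|=1$. Along a subsequence, $g_j=g$ is fixed, all $v_j$ lie on the sphere of one flat $F$, and $(x_j,v_j)\to(x,v)$. Since $g\cdot v_j>0$, we have $\Pi_Fg\ne0$. In the limit, $v\cdot x=V(x)$, $g\cdot v\ge0$ and $g\cdot x\le0$. This contradicts Eq.~\eqref{eq:exactsign}. \qed

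\section{Proof of the recovery property}\label{app:recovery}

This appendix proves Proposition~\ref{prop:recovery}. Let $\eps$ be a $\sigma$-reserve on $W=[t_0,t_1)$, and write $Y_0=Y(t_0)$. Recall that $\sigma\ge I\ge1$, and that $V$ and $\|\cdot\|_1$ agree up to constant factors.

\subsection{Pressure rule}

Let a decision in force in slot $u$ have age $\alpha$. The maximum pressure at its epoch was at most $C(V_u+\alpha)$, where $C$ depends only on the network and $A_{\max}$. The age is at most the frame length minus one, so Eq.~\eqref{eq:pressure} gives $\alpha\le\kappa I+C\gamma(V_u+\alpha)$. Choose $\gamma_0$ with $C\gamma_0\le\min\{1/2,\eta/4\}$. Then
\[
\alpha\le2\kappa\sigma+\eta V_u/2 .
\]

Put $\sigma'=\max\{3,2\kappa,2/\gamma\}\sigma$. Suppose that all decisions in force at $n$ on $[s,t)\subseteq W$ were taken at a maximum pressure of at least $\sigma'$. Their frames have length at least $2\sigma$, so at most $2+(t-s)/(2\sigma)$ of them meet $[s,t)$. Since $\eps\ge I/\sigma$,
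\[
\Lambda_n(s,t)\le2\sigma+\eps(s,t)/2 .
\]
Adding Eq.~\eqref{eq:reserve} shows that Lemma~\ref{lem:barrier} applies with $\sigma'$ and $\eps/2$. Its conclusion gives both (a) and (b).

\subsection{Flow rule}

We first bound the frame lengths. Fix $n$. Since $x_{\xi,k}\le T_k$ and $\kappa I\le T_k$, Eq.~\eqref{eq:flow} gives
\begin{equation}\label{eq:growth}
x_{\xi,k+1}\le\kappa I+\xi\cdot\nu(\tau_k,\tau_{k+1})\le CT_k .
\end{equation}
Let $\tau_j$ be the first epoch after $t_0$. Then $\tau_j-t_0\le Y_0$, and if $\tau_j\le t_1$ then $x_{\xi,j}\le CY_0$.

Consider $k>j$ with $\tau_k\le t_1$ and $x_{\xi,k}>2\kappa\sigma$. Let $l$ be the last index in $[j,k)$ with $x_{\xi,l}\le2\kappa\sigma$, or let $l=j$ if there is none. The values $x_{\xi,l+1},\dots,x_{\xi,k}$ all exceed $2\kappa\sigma$, so the floor $\kappa I$ is inactive in these updates. Each of the frames $l+1,\dots,k-1$ is longer than $2\kappa\sigma$ and so carries reserve at least $2\kappa I$. Summing the updates and using Eq.~\eqref{eq:reserve} gives
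\[
x_{\xi,k}\le x_{\xi,l}+\sigma+\kappa I(k-l)-\eps(\tau_l,\tau_k)
\le x_{\xi,l}+\sigma+\kappa I-\tfrac12\eps(\tau_l,\tau_k).
\]
Considering both possibilities for $l$, and using $\eps(t_0,\tau_j)\le Y_0$, we obtain
\[
T_k\le C\sigma+\bigl[CY_0-\tfrac12\eps(t_0,\tau_k)\bigr]^+\qquad\text{whenever }t_0<\tau_k\le t_1 .
\]
If $t\le t_1$ lies in frame $k$, then $\eps(t_0,\tau_k)\ge\eps(t_0,t)-T_k$. Substituting this and moving $T_k/2$ to the left gives
\begin{equation}\label{eq:frames}
T_n(t)\le C\sigma+[C'Y_0-\eps(t_0,t)]^+,\qquad t_0\le t\le t_1 ,
\end{equation}
for a constant $C'\ge2$. This also holds in the frame containing $t_0$, where both $T_n(t)$ and $\eps(t_0,t)$ are at most $Y_0$.

We next bound the switching loss. Let $\widehat T$ bound the lengths of all frames that meet $[s,t)\subseteq W$. Equation~\eqref{eq:flow} implies
\[
\xi\cdot\nu(\tau_k,\tau_{k+1})+\kappa I\le T_k+x_{\xi,k+1}-x_{\xi,k}.
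\]
Sum this over the complete frames in $[s,t)$ and bound the final account by Eq.~\eqref{eq:growth}. Each frame has at most $I$ transition slots, and the at most two partial frames contribute at most $C\widehat T$. Hence
\[
\omega_n(s,t)+\kappa\Lambda_n(s,t)\le t-s+C\widehat T .
\]
Combining this inequality and Eq.~\eqref{eq:reserve} with weights $1/\kappa$ and $1-1/\kappa$ gives
\[
\omega_n(s,t)+\Lambda_n(s,t)\le t-s-(1-1/\kappa)\,\eps(s,t)+C(\widehat T+\sigma).
\]
Decisions are at most $\widehat T$ slots old. So on any subwindow whose frames have length at most $\widehat T$, Lemma~\ref{lem:barrier} applies with $C(\widehat T+\sigma)$ and $(1-1/\kappa)\eps$.

On the whole of $W$, Eq.~\eqref{eq:frames} allows $\widehat T=C(Y_0+\sigma)$, which proves (a). If $Y_0\le\sigma$, this also proves (b) after enlarging $C_0$.

Finally, suppose that $Y_0>\sigma$ and $\eps(t_0,t)\ge C_0Y_0$, with $C_0\ge C'$. Let $t'\le t$ be the first time with $\eps(t_0,t')\ge C'Y_0$. Then $\eps(t_0,t')\le(C'+1)Y_0$, and the bound just proved gives $V_{t'}\le CY_0$. By Eq.~\eqref{eq:frames}, all frames meeting $[t',t_1]$ have length at most $C\sigma$. Applying Lemma~\ref{lem:barrier} on $[t',t_1)$ gives
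\[
Y(t)\le C\sigma+C\bigl[CY_0-c(C_0-C'-1)Y_0\bigr]^+ .
\]
The constants $C$ and $c$ here do not depend on $C_0$, so the bracket vanishes for large $C_0$. This proves (b). \qed

\end{document}
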